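# How Many Bits Can a Feedback Loop Hold? Sharp Bounds for Noisy Contracting Neural Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback gives a neural circuit with fading memory a persistent memory, and noise limits this memory to finitely many bits. We determine how many. We consider contracting firing-rate circuits with an analytic activation function such as tanh, bounded weights, and a fixed number $m$ of bounded, memoryless, possibly nonlinear feedbacks. The dynamics and the observed state are subject to arbitrary noise of amplitude $\varepsilon=e^{-L}$. The capacity turns out to be bounded independently of the number of neurons. With one additive feedback, the best circuits hold $\exp\sqrt{2L\ln 2}$ bits, up to a factor polynomial in $L$. With $m$ additive feedbacks, $\ln 2$ becomes $\ln d_m$, where $(d_m-1)^m=d_m^{m-1}$. If the feedbacks enter inside the activation function, the best circuits hold $\exp(\sqrt{mL\ln L}+O(\sqrt L))$ bits. The same amounts of memory are available for computing: one circuit, designed for the given noise level, emulates every finite state machine of that size, provided that the input symbols are timed by the circuit's own rhythm.

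## Introduction

Maass, Joshi, and Sontag [1] proved that memoryless feedback can turn a fixed circuit with fading memory into a universal analog computer. They pointed out that only finitely many bits survive in the presence of noise. They also showed that noisy fading-memory filters can still emulate any finite state machine (FSM), using one feedback for each state.

These results leave a quantitative question open. The appeal of their model is that a few trained feedbacks control a large circuit. Since the circuit forgets, everything that it retains must be rewritten through those few feedbacks, again and again. How much can be retained in this way, and does a larger circuit always help?

The general theory of noisy analog computation [2–4] bounds memory by counting distinguishable regions of the state space. For $n$ neurons and noise amplitude $\varepsilon=e^{-L}$, such counting gives $O(nL)$ bits, regardless of the number of feedbacks. Other work concerns the fading memory of open-loop networks [5], the metric entropy of stable linear systems, which has order $L^2$ [6], and the number of limit cycles of networks without a feedback bottleneck [7].

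The closest mathematical result is due to Ferrucci, Perrée, and Lyons [8]. They describe a $d$-dimensional input by its iterated integrals over the cells of one partition, and find that about $\exp(2\sqrt{L\ln d})$ numbers suffice to solve linear controlled differential equations to accuracy $\varepsilon$. Our upper bound uses all dyadic partitions together, which lowers the constant $2$ to $\sqrt2$. It also covers equations that are nonlinear in both state and input.

Most of our work goes into the converse. We show that this much information can be written into a sigmoidal circuit, kept there forever by a memoryless feedback, and used for computation.

## Results

### Theoretical Analysis

We study the two types of rate equations that occur in [1], with biases $\beta_i$ and with $m$ feedbacks $v=(v_1,\dots,v_m)$. The *additive type* is
$$x_i'=-\lambda_ix_i+\sigma(a_i\cdot x+\beta_i)+b_i\cdot v,\qquad i=1,\dots,n,\tag{1}$$
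and the *inner type* is
$$x_i'=-\lambda_ix_i+\sigma(a_i\cdot x+\beta_i+b_i\cdot v),\qquad i=1,\dots,n.\tag{2}$$
The activation function $\sigma$ is fixed and nonconstant, with $\sigma(0)=0$ and $|\sigma|,|\sigma'|\le1$. We assume that it extends to a bounded holomorphic function on a strip around the real axis, as tanh does. We require
$$1\le\lambda_i\le2,\qquad \|a_i\|_1\le\tfrac12,\qquad\|b_i\|_1\le1,\qquad v\in[-1,1]^m.\tag{3}$$
Two trajectories with the same input then approach each other like $e^{-t/2}$ in the maximum norm, so the circuit has fading memory. The number of neurons and the pattern of connections are unrestricted.

Write either type as $x'=F(x,v)$. A *feedback* is a locally Lipschitz map $K:\mathbb R^n\to[-1,1]^m$. A *noisy trajectory* is a solution of
$$x'=F\big(x,K(x+\mu(t))\big)+\chi(t),\qquad\|\mu(t)\|_\infty,\ \|\chi(t)\|_\infty\le\varepsilon,\tag{4}$$
with measurable $\mu$ and $\chi$. The reading error $\mu$ is essential. Without it, one neuron with a rapidly oscillating $K$ would have arbitrarily many robust states.

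We say that $K$ *stores $\log_2l$ bits* if there are $l$ initial states such that no state can be reached by noisy trajectories from two of them. Let $M_m^{\rm add}(\varepsilon)$ and $M_m^{\rm in}(\varepsilon)$ be the suprema of this number of bits over all circuits of the respective type, of all sizes, and over all feedbacks.

**Theorem 1.** *Fix $m\ge1$ and $\sigma$ as above, and let $d_m>1$ solve $(d-1)^m=d^{m-1}$. As $L=\ln(1/\varepsilon)\to\infty$,*
$$\ln M_m^{\rm add}(\varepsilon)=\sqrt{2L\ln d_m}+O(\ln L),\qquad\quad \ln M_m^{\rm in}(\varepsilon)=\sqrt{mL\ln L}+O(\sqrt L).$$

For either type we denote the main term by $\Gamma$, and the order of the error ($\ln L$ or $\sqrt L$) by $\Lambda$.

We have $d_1=2$ and $d_2=(3+\sqrt5)/2$. Thus, if neurons are accurate to $p$ binary digits, one additive feedback holds $2^{\sqrt{2p}}$ bits, up to a factor polynomial in $p$. The place where the feedback enters matters more than the number of feedbacks. For fixed $m$ and small $\varepsilon$, the capacity $M_1^{\rm in}$ exceeds any fixed power of $M_m^{\rm add}$.

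The lower bounds follow from a stronger statement.

**Theorem 2.** *For either type, fixed $m$, and all small $\varepsilon$, there are a number $l$ with $\ln\log_2l\ge\Gamma-O(\Lambda)$ and a circuit with at most $L^{O(1)}\log_2l$ neurons that has the following property. Under noise of amplitude $\varepsilon$, it emulates any FSM with at most $l$ states for all time, by means of a smooth memoryless feedback and a memoryless readout. The input symbol must be held fixed while the readout signals that the circuit is busy.*

Only the feedback and the readout depend on the FSM. A precise version is Theorem 6 in Materials and Methods. Since $n$ neurons hold $O(nL)$ bits, the size of the circuit is optimal up to a factor $L^{O(1)}$.

The **proof** of the upper bound describes everything that a circuit can know about its recent input. It suffices to record iterated integrals of the input over dyadic intervals, to high order on long intervals and to low order on short ones.

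For the lower bound we build a circuit that computes such integrals, and find many input segments that it can tell apart. The feedback maintains an oscillation with two time slots per cycle. During each slot it decodes what was written in the other slot, and writes the next segment accordingly. This is the principle of a master–slave flip-flop, except that both halves share the same neurons and the same feedback lines.

### Applications to Simpler Memory Models

Two familiar kinds of memory fall far short of Theorem 1.

**Proposition 3.** *(a) If the noise-free trajectory from each of the $l$ initial states converges to an equilibrium, then at most $m\log_2(1/\varepsilon)+O(1)$ bits are stored. (b) Additive circuits with all $a_i=0$ store $O(L^2)$ bits.*

Part (b) includes the parallel leaky neurons that are shown in [1] to be universal in the absence of noise, when they are normalized as in Equation 3.

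## Discussion

For the circuits considered here, noise and the number of feedbacks impose a ceiling on persistent memory that additional neurons cannot raise. This ceiling grows faster than every power of $\ln(1/\varepsilon)$, and more slowly than every power of $1/\varepsilon$. By Proposition 3, it cannot be approached with memories that are held at equilibria. The results also separate two forms of the rate equations that play nearly the same role in the noise-free theory of [1].

The theorems are asymptotic, and they concern bounded worst-case noise. Our optimal circuits are constructed for the given $\varepsilon$, and their feedbacks are nonlinear. We do not determine the capacity of random circuits, or of linear feedbacks trained by regression. Unlike the construction in [1], our FSM emulation requires inputs that are synchronized with the circuit.

## Materials and Methods

**Mathematical definitions.** Constants may depend on $m$ and $\sigma$, but never on $n$ or $\varepsilon$, and $\varepsilon$ is always sufficiently small. The cube $Q=[-3,3]^n$ is invariant under Equation 4, and every noise-free trajectory enters it.

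*Words and signatures.* Given an alphabet, let $\mathbb A$ be the algebra of formal sums $y=\sum_wy_ww$ of words, with the submultiplicative norm $\|y\|=\sum|y_w|$. Scalars are identified with multiples of the empty word. If $\Xi(t)$ takes values in the span of the letters, its *signature* [9] is the solution of
$$\partial_tS(s,t)=S(s,t)\,\Xi(t),\qquad S(s,s)=1.$$
Its coefficients are iterated integrals. Signatures of consecutive intervals multiply, and $\|S^{\pm1}\|\le\exp\int\|\Xi\|$.

For the additive type, the letters are $A,B_1,\dots,B_m$, and we let the $B_j$ commute with each other. A word is then a sequence of monomials in the $B_j$ separated by copies of $A$. Hence words are counted according to length by the series
$$\frac1{(1-z)^m-z}.\tag{5}$$
The series of $z/(1-z)^m$ has positive coefficients in all degrees $\geq 1$. Therefore $1/d_m$ is a simple zero of the denominator, and all other zeros have larger modulus. In particular there are $O(d_m^j)$ words of length at most $j$.

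For the inner type, the letters $X_\alpha$ are indexed by multi-indices $\alpha\in\mathbb N^m$ and satisfy no relations.

**Details to the proof of the upper bounds in Theorem 1.**

**Lemma 4.** *If $K$ stores $\log_2l$ bits, then the $l$ noise-free trajectories are at mutual distances greater than $\varepsilon/4$ at every time.*

*Proof.* Suppose that $\Delta=\tilde x(T)-x(T)$ has norm at most $\varepsilon/4$. For $0\le s\le1$, the path $x(T+s)+(1-s)\Delta$ solves Equation 4 with $\mu=-(1-s)\Delta$ and $\|\chi\|_\infty\le\frac72\|\Delta\|_\infty$. So $x(T+1)$ can be reached from both initial states. ∎

*Expansion of the flow.* We write $F(x,v)=\sum_Xu_X(v)F_X(x)$, with the sum taken over letters. Here $\sum|u_X|\le1$, and the fields $F_X$ are holomorphic and uniformly bounded on a complex neighborhood of $Q$ of fixed radius in the maximum norm.

For the additive type, take $u_A=1/(m+1)$ and $u_{B_j}=v_j/(m+1)$. The fields $F_{B_j}$ are constant, so they commute.

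For the inner type, expand $F$ in products of Chebyshev polynomials of $v_1,\dots,v_m$. By analyticity, the coefficients decay geometrically in $|\alpha|$, uniformly on the neighborhood. We can therefore arrange that $\sum_\alpha\varrho^{|\alpha|}|u_{X_\alpha}|\le1$ for a constant $\varrho>1$.

Call $\Xi(t)=\sum_X u_X(v(t))X$, $0\le t\le1$, an *input path*. Consider an input of duration $\tau$, and let $S$ be the signature of its input path after time is rescaled to $[0,1]$. The Chen–Fliess expansion [10], obtained by iterating the fundamental theorem of calculus, reads
$$x(\tau)=\sum_{|w|<N}\tau^{|w|}S_w\,F_w(x(0))+\text{remainder}.$$
Here $F_w$ is the iterated Lie derivative of the identity map along the letters of $w$. Cauchy's estimate on $j$ nested neighborhoods gives $\|F_w\|_\infty\le(Cj)^j$ on $Q$ for $|w|=j\ge1$. The remainder is at most $(CN\tau)^N/N!$.

Take $N=\lceil L\rceil$ and $\tau=1/(CN)$. Two inputs applied to the same state in $Q$ then satisfy
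$$\|x(\tau)-\tilde x(\tau)\|_\infty\le\|S-\tilde S\|+\varepsilon^2.\tag{6}$$

**Lemma 5.** *Input paths can be described by $\exp(\Gamma+O(\Lambda))$ bits in such a way that two paths with the same description satisfy $\|S-\tilde S\|=O(\varepsilon/L^3)$.*

*Proof.* For the additive type, put $d=d_m$ and call all words *light*.

For the inner type, put $d=(1+\sqrt L)^m$. Call $X_{\alpha_1}\cdots X_{\alpha_j}$ light if $\sum|\alpha_i|\le C'L$. By the bound involving $\varrho$, we can choose $C'$ so that the other words contribute at most $\varepsilon^2$ to the norm of the signature of any input path. Moreover $\sum_\alpha e^{-|\alpha|/\sqrt L}\le d$, so at most $e^{C'\sqrt L}d^j$ words of length $j$ are light.

In both cases there are at most $e^{O(\Lambda)}d^j$ light words of length at most $j$, and $\sqrt{2L\ln d}=\Gamma+O(\Lambda)$.

Let $H$ be the least positive integer with $2^{-H^2/(2\log_2d)}\le\varepsilon/L^3$. Then $H\ln2=\Gamma+O(\Lambda)$. For a dyadic interval $I=[t_0,t_0+2^{-i}]$, let $S_I$ be the signature of the input path $t\mapsto\Xi(t_0+2^{-i}t)$. For every such interval with $i<H$, record to accuracy $\varepsilon^3$ the coefficients of $S_I$ at all light words of length at most
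$$j_i=\lceil(H-i)/\log_2d\rceil+3.$$
This takes $O(L)\sum_{i<H}2^ie^{O(\Lambda)}d^{j_i}=2^He^{O(\Lambda)}$ bits.

For two paths with the same record, let $\Delta_i$ be the largest value of $\|S_I-\tilde S_I\|$ at level $i$. If $I_0,I_1$ are the halves of $I$, then $S_I$ arises from $S_{I_0}S_{I_1}$ by multiplying each word $w$ by $2^{-|w|}$. All these signatures have norm at most $e$, so the two products differ by at most $2e\Delta_{i+1}$. Treating words of length at most $j_i$ and longer words separately, we get
$$\Delta_i\le3\varepsilon^2+e\,2^{-j_i}\Delta_{i+1}\le3\varepsilon^2+\tfrac12\,2^{-(H-i)/\log_2d}\Delta_{i+1}.$$
Since $\Delta_H\le2e$, it follows that $\Delta_0\le6\varepsilon^2+2e\,\varepsilon/L^3$. ∎

Now wait until the $l$ noise-free trajectories lie in $Q$, and follow them for $\lceil4L/\tau\rceil=O(L^2)$ intervals of length $\tau$. Suppose that two of the feedback signals have the same description on every interval. The flow is nonexpansive, so the errors in Equation 6 add up to $O(\varepsilon/L)$. The initial difference contributes at most $6e^{-2L}$. This contradicts Lemma 4. Hence $\log_2l\le O(L^2)\exp(\Gamma+O(\Lambda))$, which proves the upper bounds.

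**Proof of Proposition 3.** (a) Equilibria with feedback values $v$ and $\tilde v$ are at distance at most $2\|v-\tilde v\|_\infty$. By Lemma 4, the $l$ limiting feedback values are therefore $\varepsilon/8$-separated in $[-1,1]^m$.

(b) Up to a constant and a term that tends to zero, $x_i(T)$ equals $b_i\cdot f(\lambda_i)$, where $f(\lambda)=\int_0^Te^{-\lambda s}v(T-s)\,ds$. This function is holomorphic and bounded by $2$ for $|\lambda-\frac32|\le1$. On $[1,2]$ it is thus determined within $\varepsilon/20$ by $O(L)$ Taylor coefficients, each given to $O(L)$ bits. Apply Lemma 4 for large $T$. ∎

**Details to the proof of Theorem 2.**

*Precise statement of Theorem 2.* An FSM has states $1,\dots,l$, a finite input alphabet, and a transition function $TR(s,q)$. Smaller machines are padded with unused states.

**Theorem 6.** *For either type there is a constant $P$ such that, for all small $\varepsilon$, there are $l$ and a circuit of the sizes stated in Theorem 2 with the following property. For every FSM with $l$ states there are a feedback $K(x,s)\in[-1,1]^m$ that is smooth in $x$, a readout $h:\mathbb R^n\to\{1,\dots,l,\mathrm{busy}\}$, and initial states $x^1,\dots,x^l$, which behave as follows.*

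*Consider any noisy trajectory from $x^{q_0}$ whose piecewise constant input symbol $s(t)$ changes only when $h(x+\mu)\ne\mathrm{busy}$. Then there are times $0=t_0<t_1<\cdots$, with gaps at most $2P$, such that, for $q_j=TR(s(t_j),q_{j-1})$:*

- *on $[t_j,t_{j+1}]$ the readout $h(x+\mu)$ takes only the values $q_j$ and busy;*
- *it equals $q_j$ on a subinterval of length at least $1$.*

*For the FSM with one symbol and $TR(s,q)=q$, the feedback stores $\log_2l$ bits.*

The last assertion gives the lower bounds in Theorem 1.

*Parameters.* For the additive type let $d=d_m$. For the inner type let $J=\lceil\sqrt L/\ln L\rceil$, keep only the letters with $\alpha\in\{0,\dots,J-1\}^m$, and let $d=J^m$. Again $\sqrt{2L\ln d}=\Gamma+O(\Lambda)$. Let $r$ be the number of letters, and let $N_j=O(d^j)$ be the number of words of length at most $j$. Put
$$k=\Big\lfloor\sqrt{2L/\ln d}-C_0\Lambda/\ln d\Big\rfloor,$$
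where the large constant $C_0$ is chosen last. Then
$$d^k=e^{\Gamma+O(\Lambda)},\qquad d^{-k^2/2}\ge\varepsilon\,e^{C_0k\Lambda},\qquad d^{-k^2/2}=\varepsilon^{1-o(1)},\qquad k\Lambda=o(L).\tag{7}$$
We call a quantity *moderate* if it is at most $e^{Ck\Lambda}$ with $C$ independent of $C_0$. We write $O^*(\varepsilon)$ for $\varepsilon$ times a moderate quantity. From now on, words longer than $k+1$ are set to zero in $\mathbb A$.

We will fix a large constant $P\ge10$, then a small constant $\gamma\le1/P$, and then a small constant $\kappa$. Define, for the additive and the inner type respectively,
$$V(u)=\frac{\gamma}{1+2m}\Big(A+\sum_ju_jB_j\Big),\qquad\quad V(u)=\gamma\,2^{-mJ}\sum_\alpha u^\alpha X_\alpha.$$
On $[-2,2]^m$ we have $\|V\|\le\gamma$, and $V$ has a moderate Lipschitz constant.

There are points $\bar u_1,\dots,\bar u_r\in[0,\frac14]^m$ such that every letter is a linear combination of the elements $E_i=V(\bar u_i)$ with coefficients at most $e^{O(\Lambda)}$. For the additive type, take $0$ and the unit vectors divided by $4$. For the inner type, take an equally spaced product grid and use the coefficients of its Lagrange polynomials, which are at most $e^{O(J\ln J)}$.

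*Construction of the circuit.* The circuit will imitate the following system with state $Y=(\xi,y)\in\mathbb R^m\times\mathbb A$:
$$\xi'=u:=v-\xi,\qquad\quad y'=-y+\xi_1+y\,V(u).\tag{8}$$
We use the norm $\|Y\|=\max(\|\xi\|_\infty,\|y\|)$. The coefficient $z$ of the empty word in $y$ satisfies $z'=-z+\xi_1$.

By the *size* of a linear form we mean the $\ell^1$ norm of its coefficients. The next lemma uses the classical device of differentiating $\sigma$ with respect to a weight [11].

**Lemma 7.** *Let $\varphi_1,\dots,\varphi_D$, with $1\le D\le L$, be linear forms in $(x,v)$ of size at most $1$, of which $O(1)$ are distinct. On $Q\times[-1,1]^m$, their product is within $\varepsilon$ of a sum $\sum c_j\sigma(\beta+\psi_j)$ with $L^{O(1)}$ terms. Here $\sum|c_j|\le L^{O(D)}$, and the $\psi_j$ are combinations of the $\varphi_i$ of size at most $\frac12$.*

*Proof.* Polarization writes the product as a combination of powers $\psi^D$, where $\psi=\sum\pm\varphi_i/(2D)$, with total weight $(2D)^D/D!\le(2e)^D$. Only $L^{O(1)}$ of these forms are distinct.

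Kolmogorov's inequality $\|\sigma'\|_\infty\le\frac\pi2\|\sigma\|_\infty^{1-1/D}\|\sigma^{(D)}\|_\infty^{1/D}$ [12] provides a point $\beta$ with $|\sigma^{(D)}(\beta)|\ge e^{-O(D)}$. The function $f(t)=\sigma(\beta+t\psi)$ satisfies $f^{(D)}(0)=\sigma^{(D)}(\beta)\psi^D$, and it is holomorphic and bounded on a fixed strip.

Interpolate $f$ at $N=\lceil L^2\rceil$ Chebyshev points of $[-1,1]$. The error is exponentially small in $N$ on a fixed complex neighborhood of $0$. By Cauchy's estimate, the error of the $D$th derivative at $0$ is $L^{O(L)}e^{-\Omega(L^2)}$, which is negligible. This derivative of the interpolant is a fixed combination of the sampled values. Its total weight is $N^{O(D)}$, by Markov's inequality $\|g'\|_\infty\le N^2\|g\|_\infty$ for polynomials of degree at most $N$ on $[-1,1]$. ∎

**Lemma 8.** *There are a circuit of the given type with $d^kL^{O(1)}$ neurons and a polynomial map $x\mapsto Y(x)$ with the following properties. Along noisy trajectories in $Q$, as long as $\|Y\|\le1$, Equation 8 holds up to an additive error $O^*(\varepsilon)$, and $\|Y(x+\mu)-Y(x)\|=O^*(\varepsilon)$. Every $Y$ of norm at most $\frac12$ is attained in $Q$.*

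*Proof.* Suppose that we add neurons $x_j'=-x_j+\sigma(\beta+\psi_j)$ as in Lemma 7. They obey Equation 3, and the form $f=\sum c_jx_j$ satisfies $f'=-f+\varphi_1\cdots\varphi_D$ up to an error $\varepsilon(1+\sum|c_j|)$. We create the variables successively in this way, dividing earlier variables by their sizes before using them as factors.

Each variable has its own group of neurons. Its size can be made at least $1$ by including an unconnected neuron with zero bias. The variables can then take arbitrary values in $[-1,1]$ independently.

For the inner type, first create $\xi$, with size $L^{O(1)}$, and then the $y_w$ in order of length. The equation for $y_{wX_\alpha}$ contains the single product $y_w(v-\xi)^\alpha$, of degree at most $mJ$. So each additional letter multiplies the size by $L^{O(J)}=e^{O(\Lambda)}$.

For the additive type, $\xi_1,\dots,\xi_m$ are single neurons, but $v$ cannot be used as a factor. Put $V_1(u)=V(u)-V(0)$. This map is linear, and its values commute. The substitution $y=Z\exp V_1(\xi)$ therefore turns the equation for $y$ into
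$$Z'=-Z+\big(\xi_1+Z\,e^{V_1(\xi)}V(0)\big)e^{-V_1(\xi)},$$
which does not contain $v$. Apart from $-Z_w$, the equation for $Z_w$ has $L^{O(1)}$ terms with bounded coefficients. Each is a monomial in $\xi$ of degree $|w|+1$, or a product of some $Z_{w'}$, where $|w'|<|w|$, with a monomial of degree $|w|-|w'|-1$. By induction, $Z_w$ has size $L^{O(|w|+1)}$.

In both cases all sizes, and the number of variables, are moderate. This gives the error bounds. ∎

*A short tree that spans many words.* For a family $G$ that spans the algebra truncated at length $j$, put
$$T_j(G)=\sum_{|w|\le j}\min\Big\{\sum_g c_g^2:\ \sum_{g\in G}c_gg=w\ \text{ modulo longer words than } j\Big\}.$$
This is the squared Frobenius norm of the pseudoinverse of the matrix with columns $g$. We use Theorem 3.1 of Avron and Boutsidis [13], which builds on work of de Hoog and Mattheij. It states that $M$ vectors spanning $\mathbb R^N$ contain, for each $M'\in[N,M]$, a spanning subfamily of size $M'$ for which this quantity is larger by a factor of at most $(M-N+1)/(M'-N+1)$.

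**Lemma 9.** *Let $\tau_j=\kappa/(kN_j)$. There are families $G_0=\{1\},G_1,\dots,G_k$ with $|G_j|\le2N_j$ such that every member of $G_j$ has the form $g$ or $g\exp(\tau_jE_i)$ with $g\in G_{j-1}$, and $T_k(G_k)^{1/2}$ is at most $d^{k^2/2}$ times a moderate factor.*

*Proof.* We show inductively that $T_j(G_j)\le\Theta_j$, where $\Theta_0=1$ and $\Theta_j=e^{C\Lambda}\Theta_{j-1}/\tau_j^2$. This suffices, because $N_j=O(d^j)$.

Let $G'$ consist of all $(r+1)|G_{j-1}|$ candidates. Let $R$ be the pseudoinverse for $G_{j-1}$. Write $\exp(\tau_jE_i)-1=\tau_j\phi_iE_i$, where $\phi_i$ is a power series in $E_i$ with $\|\phi_i-1\|\le\frac12$. For $|w|<j$, the coefficients $c=R(w\phi_i^{-1})/\tau_j$ satisfy
$$\sum_gc_g\big(g\exp(\tau_jE_i)-g\big)=wE_i$$
modulo words longer than $j$.

Right multiplication by a word has Euclidean operator norm at most $1$, so right multiplication by $\phi_i^{-1}$ has norm at most $2$. Summed over $w$, the squared norms of these representations are therefore at most $8\Theta_{j-1}/\tau_j^2$.

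Every nonempty word has the form $wX$, and $X$ is a combination of the $E_i$ with coefficients $e^{O(\Lambda)}$. The empty word equals $g-\sum_{|w|\ge1}g_ww$ for any $g\in G'$, and $\|g\|\le e$. Hence $T_j(G')\le e^{O(\Lambda)}\Theta_{j-1}/\tau_j^2$. Reducing $G'$ to at most $2N_j$ members by [13] costs a further factor of at most $2(r+1)$. ∎

*Input segments that the circuit can distinguish.* A *block* is a smooth function $u$ with support in $[0,\frac12]$, values in $[-\frac12,\frac12]^m$, and moderate derivative. We also require that the solution of
$$\xi'=u,\qquad z'=-z+\xi_1,\qquad\xi(0)=0,\quad z(0)=0\tag{9}$$
has size $O(\kappa)$ and returns to zero at time $\frac12$. The signature of a block is that of $V(u(t))$ on $[0,\frac12]$.

**Lemma 10.** *There is a set $\mathcal A$ of blocks, with $\ln|\mathcal A|\ge d^k/L^{O(1)}$, whose signatures are $\delta$-separated, where $d^{-k^2/2}/\delta$ is moderate and at least $1$.*

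By Equation 7 we may assume $\delta\ge\varepsilon$.

*Proof.* For a word $w=X^{(1)}\cdots X^{(j)}$ put $\mathrm{ad}_wX=[X^{(1)},[\dots,[X^{(j)},X]]]$, and extend this linearly in $w$. For $g\in G_k$ we have $\mathrm{ad}_gX=gXg^{-1}$.

Let $\ell_j$ be the dimension of the part of degree $j$ of the Lie algebra generated by the letters. By the Poincaré–Birkhoff–Witt theorem [14], $\prod_j(1-z^j)^{\ell_j}$ equals $(1-z)^m-z$ for the additive type and $1-dz$ for the inner type. Taking logarithms gives $\sum_{i\mid j}i\ell_i=(1+o(1))d^j$, and hence $\ell_{k+1}\ge d^{k+1}/(2k+2)$. The part of degree $k+1$ is spanned by the elements $\mathrm{ad}_wX$ with $|w|=k$ and $X$ a letter. So there are one letter $X=\sum_i\nu_iE_i$ and a set $W$ of at least $d^k/L^{O(1)}$ words of length $k$ such that the elements $\mathrm{ad}_wX$, $w\in W$, are linearly independent.

Put $\tau_*=\kappa/(rkN_k)$. For every $D\subseteq W$, Lemma 9 provides coefficients $c_g$ with $|c_g\nu_i|\le\tau_*$ and
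$$\sum_{g\in G_k}c_gg=\delta_0\sum_{w\in D}w$$
modulo words longer than $k$. Here $\delta_0$ is independent of $D$, and $d^{-k^2/2}/\delta_0$ is moderate. Comparing constant terms shows that $\sum c_g=0$.

The families $G_j$ are the levels of a rooted tree. Traverse it depth first, returning to the root, and define an input with parameters $\zeta,\eta$ as follows.

- On an edge $g\to g\exp(\tau_jE_i)$, hold $u=\bar u_i$ for the time $(\zeta+1)\tau_j$ when moving away from the root, and for $(\zeta-1)\tau_j$ when moving back. Edges $g\to g$ are skipped.
- At each $g\in G_k$, hold $u=\bar u_i$ for the time $\zeta\tau_*+\eta c_g\nu_i$, for $i=1,\dots,r$ in turn.
- Join consecutive values, and the value $0$ at both ends, by smooth transitions of a fixed shape and of duration $\zeta\tau_*$.

For $(\zeta,\eta)\in[1,2]\times[0,1]$ all durations are nonnegative. Their sum is $O(\kappa)$ and does not depend on $D$. The signature $S_D(\zeta,\eta)$ is a polynomial of degree at most $k+1$.

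Now evaluate this polynomial at $\zeta=0$, where it no longer describes an actual input. The transitions disappear, and the two passages along an edge are inverse to each other, as for the tree-like paths of [15]. Hence
$$\partial_\eta S_D(0,0)=\sum_gc_g\,gXg^{-1}=\delta_0\sum_{w\in D}\mathrm{ad}_wX.$$
The last sums are distinct and have integer coefficients. So these $2^{|W|}$ derivatives are $\delta_0$-separated.

By Lagrange interpolation, the derivative is a fixed combination of the values of $S_D$ on an equally spaced $(k+2)\times(k+2)$ grid in $[1,2]\times[0,1]$. The total weight of this combination is $e^{O(k\ln k)}$, which is moderate. Let $\delta'$ be $\delta_0$ divided by three times this weight. At each grid point, choose a maximal $\delta'$-separated set of signatures. Two different sets $D$ cannot have the same nearest member at every grid point. Thus at some grid point the separated set has at least $2^{|W|/(k+2)^2}$ members.

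Extend the corresponding inputs by zero up to time $\frac14$. Equation 9 is controllable, so its state can be returned to zero by a smooth input supported in $(\frac14,\frac12)$ that depends linearly on the state at time $\frac14$. This input has size $O(\kappa)$. Finally, keep a subfamily whose states at time $\frac14$ agree within $\varepsilon^2$. This loses a factor $e^{O(L)}$ in cardinality. The appended factors of the signatures agree within $O^*(\varepsilon^2)$ and have bounded inverses. Hence the separation decreases by at most a constant factor. ∎

*A rhythm with two slots.* Choose a smooth $P$-periodic function $z_0$ with the following properties.

- It equals $ce^{-t}$ on $[0,4]$.
- It has exactly two critical points per period, both nondegenerate.
- It satisfies $|z_0|,|z_0'|,|z_0''|\le\frac1{20}$.

This is possible with a constant $c>0$ that is independent of $P$. Let $\xi_0=(z_0+z_0',0,\dots,0)$, which vanishes on $[0,4]$.

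Insert arbitrary blocks into the input $u=\xi_0'$ during the intervals $[j,j+\frac12]+P\mathbb Z$, for $j=1,2,3$. Let $\xi$ agree with $\xi_0$ outside these intervals, and let $y$ be the bounded solution of Equation 8. Then $v=u+\xi$ lies in $[-1,1]^m$, and $z=z_0$ outside the intervals. Variation of constants gives $\|y\|\le\frac15$ and $\|y-z\|\le\gamma$.

A block acts on $y$ by $y\mapsto e^{-1/2}(yS+U)$, where $S$ is its signature and $U=\int_0^{1/2}e^t\xi_1(t)S(t,\frac12)\,dt$. Differences in $S$ might be cancelled by differences in $U$. We exclude this by two selections.

First, measure the distance between blocks by $\|\Delta S\|+\|\Delta U\|$, and let $N(s)$ be the largest size of an $s$-separated subset of $\mathcal A$. There are $O(L)$ dyadic scales between $\delta$ and the diameter. So $N(\delta_1)/N(2\delta_1)\ge|\mathcal A|^{1/O(L)}$ for some $\delta_1\ge\delta$. Since $N(2\delta_1)$ balls of radius $2\delta_1$ cover $\mathcal A$, there is a set $\mathcal A'$ of at least $|\mathcal A|^{1/O(L)}$ blocks whose mutual distances lie in $[\delta_1,4\delta_1]$.

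Second, any two of the three quantities $\Phi_j=ce^{-j}S+U$ determine $(S,U)$ linearly, with constants that depend only on $c$. Hence, for a suitable constant $c_1$, two of them known to within $c_1\delta_1$ determine a member of $\mathcal A'$. It follows that, for at least two indices $j$, there are $|\mathcal A'|^{1/2}$ blocks in $\mathcal A'$ whose values $\Phi_j$ are $c_1\delta_1$-separated.

We use only the intervals belonging to two such indices. We call them the *first slot* and the *second slot* of each cycle, in temporal order, and denote their sets of blocks by $\mathcal A_1$ and $\mathcal A_2$.

Take $\gamma\le c_1/8$. Exchanging the block in one slot for another block from the same set changes $yS+U$ by an amount between $c_1\delta_1/2$ and $4\delta_1$. At a time $a\ge0$ after the end of this slot, the resulting change in $y$ satisfies
$$\tfrac14c_1\delta_1e^{-(1+\gamma)a}\le\|\Delta y\|\le4\delta_1e^{-(1-\gamma)a},\tag{10}$$
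whatever the other slots contain.

*A code that can be read during writing.* We will choose $l$ blocks from each of $\mathcal A_1$ and $\mathcal A_2$ and label them $1,\dots,l$. A *schedule* $\omega$ assigns a label to every slot on the time axis. It determines an input $v_\omega$ and a trajectory $Y_\omega=(\xi_\omega,y_\omega)$. A pair of times $t,t'$ *avoids* the first (second) slots if $|t-t'|\le\frac1{10}$ and the closed interval between them meets no first (second) slot.

**Lemma 11.** *The blocks can be chosen, with $\ln l\ge d^k/L^{O(1)}$, so that the following holds with a constant $c_2>0$. If $t,t'$ avoid the slots of one kind, and the last slot of this kind before $t$ has different labels in $\omega$ and $\omega'$, then $\|y_\omega(t)-y_{\omega'}(t')\|\ge c_2\delta$.*

*Proof.* Choose the $2l$ blocks independently and uniformly. Fix $\omega,\omega',t,t'$ as in the statement. Suppose that the slot in question ended at time $t-a$, where $0\le a\le P$, and that it has label $q$ in $\omega$. Condition on all blocks except the one of this kind with label $q$.

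Change the value of that block, one occurrence at a time. By Equation 10 and $\gamma\le1/P$, its last occurrence in $\omega$ changes $y_\omega(t)$ by at least $c_1\delta_1e^{-a}/(4e)$. All other relevant occurrences, in either schedule, are at least one cycle older. Together they contribute at most
$$8\delta_1\sum_{i\ge1}e^{-(1-\gamma)(a-1/10+iP)}=O\big(\delta_1e^{-a}e^{-P/2}\big).$$
We fix $P$ so large that this is at most half of the first contribution. Different values of the block then give values of $y_\omega(t)-y_{\omega'}(t')$ that are $4c_2\delta$-separated, for a constant $c_2$. So this difference has norm less than $2c_2\delta$ with probability at most $1/\min_j|\mathcal A_j|$.

By shifting the schedules we may assume $t\in[0,P]$. The functions $y_\omega$ are uniformly Lipschitz, and labels before time $-10L$ affect them there by $O(\varepsilon^2)$. It therefore suffices to test an $\varepsilon^2$-net of the pairs $t,t'$ that avoid the given slots, and $l^{O(L)}$ pairs of schedules. The union bound succeeds if $l^{O(L)}e^{O(L)}<\min_j|\mathcal A_j|$, which permits $\ln l\ge d^k/L^{O(1)}$. ∎

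Together with Lemma 8 and Equation 7, this gives the sizes claimed in Theorem 2. Nothing so far depends on the FSM.

*Reading the phase.* Put $\rho=c_2\delta/3$, and let $p=(\xi_1,z)$, with the Euclidean norm. The curve $p_0=(z_0+z_0',z_0)$ is closed, simple, and regular, and $p_\omega=p_0+O(\kappa)$. For sufficiently small $\kappa$ we obtain three facts.

(i) If a point is within $\rho$ of both $Y_\omega(t)$ and $Y_{\omega'}(t')$, then $t-t'$ is within $\frac1{10}$ of a multiple of $P$.

(ii) For a constant $c_3>0$, we have $|p_\omega(t)-p_\omega(t')|\ge c_3|t-t'|$ whenever $|t-t'|\le\frac12$. Indeed, if the interval meets a slot, then it lies in $[0,4]$ modulo $P$, where $z'\le-ce^{-4}/2$. Otherwise $p_\omega=p_0$ on it.

(iii) If $|p-p_\omega(t)|\le2\rho$, then $|p-p_\omega(\theta)|$ has a unique minimizer $\theta$ in $[t-\frac1{10},t+\frac1{10}]$. This *nearest phase* is a smooth function of $p$ with bounded gradient. Indeed, by (ii) every minimizer is $t+O(\rho)$. In this range the second derivative of the squared distance is at least $c_3^2$, since $p_\omega''$ is moderate and $\rho$ times any moderate quantity tends to zero. The implicit function theorem applies.

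*Definition of the feedback and the readout.* Call $(\omega,t)$ *admissible* for the symbol $s$ in either of two cases:

- $t\notin(0,4)+P\mathbb Z$;
- both slots of the cycle containing $t$ have the label $TR(s,q)$, where $q$ is the label of the second slot of the preceding cycle.

If $\|Y-Y_\omega(t)\|<\rho$ for an admissible pair, put $\tilde K(Y,s)=v_\omega(\theta)$, where $\theta$ is the nearest phase.

To see that this is well defined, take a second admissible pair $(\omega',t')$ for $Y$. By (i) we can shift it so that $|t-t'|\le\frac1{10}$. The interval $I=[t-\frac15,t+\frac15]$ meets at most one slot. If it meets one, then $t,t'$ lie in $(0,4)$ modulo $P$ and avoid the slots of the other kind. By Lemma 11, the preceding slot has the same label in both schedules. By admissibility, so does the slot that meets $I$. Thus in all cases $p_\omega=p_{\omega'}$ and $v_\omega=v_{\omega'}$ on $I$. By (ii) and (iii), the nearest phases agree.

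So $\tilde K(\cdot,s)$ is smooth on the $\rho$-neighborhood of the admissible points $Y_\omega(t)$. Multiply it by a smooth cutoff with values in $[0,1]$ that is supported there and equals $1$ on the $\rho/2$-neighborhood. Let $K(x,s)$ be the value of the result at $Y(x)$.

Put $h(x)=q$ if $Y(x)$ is within $\rho$ of some $Y_\omega(t)$ with $t\in[5,P-1]+P\mathbb Z$ whose most recent second slot has label $q$. This is unambiguous by (i) and Lemma 11. Elsewhere put $h(x)=\mathrm{busy}$. Finally, choose $x^q\in Q$ with $Y(x^q)=Y_\omega(5)$, where $\omega$ is the schedule with constant label $q$.

*Proof of Theorem 6.* Consider a noisy trajectory from $x^{q_0}$. We follow its nearest phase $\theta(t)$ continuously, starting from $\theta(0)=5$ and the constant schedule $q_0$. Whenever $\theta$ reaches a multiple of $P$, we assign the labels of the new cycle according to $TR$ and the current symbol. This does not affect $Y_\omega$ before the first slot of that cycle.

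Suppose that $\|Y-Y_\omega(\theta)\|\le\rho/4$ up to some time. The observed state is then within $\rho/2$ of $Y_\omega(\theta)$, provided $C_0$ is large. By (i), the readout is busy while $\theta\in[0,4]+P\mathbb Z$, so the symbol does not change during these phases. Hence $(\omega,\theta)$ is admissible. By Lemma 8 and (iii), the actual feedback is $v_\omega(\theta)+O^*(\varepsilon)$.

Let $p^\perp=p-p_\omega(\theta)$, which is orthogonal to $p_\omega'(\theta)$. Equation 8 gives
$$(p^\perp)'=(1-\theta')\,p_\omega'(\theta)+\begin{pmatrix}-1&0\\1&-1\end{pmatrix}p^\perp+O^*(\varepsilon).\tag{11}$$
The symmetric part of the matrix has eigenvalues $-\frac12$ and $-\frac32$. Taking the inner product with $p^\perp$ removes the first term. Since $p^\perp(0)=0$, we get $|p^\perp|=O^*(\varepsilon)$, uniformly in time.

Next, differentiate the identity $p^\perp\cdot p_\omega'(\theta)=0$ and insert Equation 11. This yields
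$$(\theta'-1)\big(|p_\omega'|^2-p^\perp\cdot p_\omega''\big)=O^*(\varepsilon),$$
so that $\theta'=1+O^*(\varepsilon)$.

The differences $\Delta\xi=\xi-\xi_\omega(\theta)$ and $\Delta y=y-y_\omega(\theta)$ vanish initially. The first satisfies $\Delta\xi'=-\Delta\xi+O^*(\varepsilon)$, hence $\Delta\xi=O^*(\varepsilon)$. The second then satisfies
$$\Delta y'=-\Delta y+\Delta y\,V(v-\xi)+O^*(\varepsilon).$$
Since $\|V\|\le\gamma\le\frac12$, we conclude that $\|Y-Y_\omega(\theta)\|=O^*(\varepsilon)$, again uniformly in time.

By Equation 7 and Lemma 10, $\rho\ge\varepsilon\,e^{(C_0-O(1))k\Lambda}$. We now fix $C_0$ so large that our bound is less than $\rho/8$. The assumed bound $\rho/4$ is then never reached, so all these estimates hold forever.

For $j\ge1$, let $t_j$ be the time at which $\theta=jP+2$. The gaps are at most $2P$, and both slots of cycle $j$ have the label $q_j$. The readout equals $q_j$ while $\theta\in[jP+5,(j+1)P-1]$, which lasts longer than one unit of time. By (i) and Lemma 11, its only other value on $[t_j,t_{j+1}]$ is busy.

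Finally, let $TR(s,q)=q$. Every noisy trajectory from $x^q$ keeps $Y$ within $\rho/4$ of the periodic orbit with constant label $q$. Two times at distance at most $\frac1{10}$ avoid the slots of at least one kind. So by (i) and Lemma 11, these $l$ neighborhoods are disjoint, and the feedback stores $\log_2l$ bits. This proves Theorem 6, and with it Theorems 1 and 2. ∎
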